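# The Price of Individual Fairness in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An individually fair dendrogram contracts no distance, and it stretches the distance from each point to its $k$ nearest neighbors by at most a slack $\alpha$. Let $\alpha^\star$ be the least feasible slack. We ask how much this guarantee damages the overall quality of the dendrogram, and how much extra slack repairs the damage. We determine the worst-case tradeoff, up to constant factors, for three measures of quality. The height weighted cost has a sharp threshold at slack $2\alpha^\star$. Constant average distortion takes slack $\Theta((\alpha^\star)^2)$, provided that neighborhoods are large enough. Logarithmic expected stretch can require slack linear in the number of points. In particular, every metric with optimal ultrametric distortion $c$ embeds into an ultrametric with distortion $c^2$ and constant average distortion, and the square is necessary.

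## 1 Introduction

A hierarchical clustering replaces the distances $d$ among $n$ points by the merge heights of a dendrogram, which form an ultrametric $u$. Its quality is usually measured in aggregate, and good aggregate guarantees are always available. Every metric has a dominating ultrametric with constant average distortion [1], and a random one in which each pair has expected stretch $O(\log n)$ [10].

Such guarantees allow a few individuals to be placed very far from their closest neighbors. Maity and Das [14] rule this out by requiring $u\le\alpha d$ on all $k$-nearest-neighbor pairs. They define fair hierarchical clustering as the minimization of an aggregate cost under this constraint, and then study the least slack $\alpha^\star$ for which the constraint can be met.

Feasibility does not tell us whether any fair dendrogram is also a good one. Protecting a chain of nearby individuals may force the hierarchy to cut through a dense group elsewhere. We therefore ask: *what does the rest of the data pay for individual fairness, and how quickly does this price fall as the slack rises above $\alpha^\star$?*

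Section 4 gives the answer in terms of $\lambda=\alpha/\alpha^\star$. Theorem 2 treats the cost of [14], Theorem 3 treats average distortion, and Theorem 4 treats random dendrograms that must be fair in every outcome. Each theorem holds for all metrics and is algorithmic. Propositions 1–3 give matching lower bounds on subsets of the real line. Section 5 presents the algorithm behind Theorem 4.

Our results are the following.

- **Cost.** The price of fairness is unbounded for $\lambda\le2$. For $\lambda>2$ it lies between $\lambda/(\lambda-2)$ and $\sqrt5\,\lambda/(\lambda-2)$.
- **Average distortion.** For large $n$, the best guarantee is $\Theta(1+(\alpha^\star)^2/\alpha)$ when $k\ge\min\{n-1,120n/\lambda\}$. When $2\le k\le n/(16\lambda)$ there is no finite guarantee, and the fraction of pairs that must be given up is $\Theta(1/\lambda^2)$.
- **Expected stretch.** For $\alpha\le n/32$, the best guarantee on neighbor pairs is
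$$\Theta\left(\min\left\{\alpha^\star,\ \log n+\alpha^\star\frac{\log(n/\alpha)}{\log(n/\alpha^\star)}\right\}\right).$$

## 2 Related Work

**Individual fairness and its price.** The constraint of [14] adapts the Lipschitz condition of Dwork et al. [8]. For a distributional notion of individual fairness in flat clustering, Anderson et al. [3] observe that the price can be unbounded. The cost of *group* fairness in hierarchies is studied in [2, 13]. We measure the price as a function of the distance from an instance's own feasibility threshold.

**Average distortion.** The closest result is due to Abraham, Bartal and Neiman [1]. They construct one ultrametric in which, for every $D$, an $O(1/D^2)$ fraction of the pairs has stretch above $D$. Their worst-case guarantee is $O(n)$, even when the metric is nearly an ultrametric. Theorem 3 recovers their ultrametric theorem as $\lambda\to\infty$ and adds a worst-case guarantee in terms of $\alpha^\star$. We use their recursive bisection and charging scheme, with a different choice of cut. Bartal, Filtser and Neiman [5] prove a tradeoff in the same spirit between the average distortion and the weight of a spanning tree.

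**Random embeddings with worst-case guarantees.** Contracting short distances, an idea of Bartal [4], makes the embedding of [10] compatible with worst-case stretch $32n$; see Mendel and Naor [15, Section 2]. Filtser and Zuzic [12] combine worst-case and expected guarantees after excluding some points. We exclude no point and consider slack below $n$. Our algorithm uses the random partitions of [6, 10], the density nets of [7], and the device from [9] of giving priority to a set of terminals. To our knowledge, none of the three tradeoffs above has been studied before.

## 3 Problem Setup

Let $(V,d)$ be a metric space with $n\ge2$ points, and let $B(x,r)$ denote a closed ball. For $1\le k\le n-1$, let $N_k(x)$ be the set of $k$ points nearest to $x$, other than $x$, with ties broken by a fixed order. The graph $G_k$ has an edge $xy$ whenever $y\in N_k(x)$ or $x\in N_k(y)$. An *ultrametric* is a metric with $u(x,y)\le\max\{u(x,z),u(z,y)\}$.

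**Definition 1 (Fairness [14]).** An ultrametric $u$ is *dominating* if $u\ge d$. It is *$\alpha$-fair* if, in addition, $u\le\alpha d$ on the edges of $G_k$. The least $\alpha$ for which an $\alpha$-fair ultrametric exists is $\alpha^\star$.

This is the definition of [14] with additive slack zero. For $k=n-1$, the number $\alpha^\star$ is the optimal distortion of an embedding of $V$ into an ultrametric.

**Definition 2 (Quality).** The *stretch* of a pair is $u(x,y)/d(x,y)$. The *cost* [14] and the *$\ell_q$-distortion* [1] of $u$ are given by
$$C(u)=\sum_{\{x,y\}}d(x,y)\,u(x,y),\qquad \operatorname{dist}_q(u)^q=\binom n2^{-1}\sum_{\{x,y\}}\left(\frac{u(x,y)}{d(x,y)}\right)^q .$$
The *average distortion* is $\operatorname{dist}_1(u)$.

**Definition 3 (Price of Fairness).** The *price* of slack $\alpha$ is the least cost of an $\alpha$-fair ultrametric divided by the least cost of a dominating ultrametric.

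Let $b(x,y)$ be the least $t\ge0$ such that $G_k$ contains an $x$–$y$ path whose edges have length at most $t$. Put $b(x,y)=\infty$ if there is no path. The next lemma is the classical solution of the ultrametric sandwich problem [11].

**Lemma 1 (Feasible Set).** *An ultrametric $u$ is $\alpha$-fair if and only if $d\le u\le\alpha b$. Hence $\alpha^\star=\max_{x\ne y}d(x,y)/b(x,y)$, and $w=\min\{\alpha^\star b,\operatorname{diam}V\}$ is $\alpha^\star$-fair.*

*Proof.* If $u$ is $\alpha$-fair, the ultrametric inequality along a path gives $u\le\alpha b$. The converse holds because $b\le d$ on edges. Since $b$ satisfies the ultrametric inequality, $\min\{\alpha b,\operatorname{diam}V\}$ is an ultrametric. It is dominating exactly when $d\le\alpha b$. ∎

Two statements in [14] conflict with this lemma, and we use neither. For $k\ge2$, equally spaced points on a line have $\alpha^\star=n-1$, contrary to the $O(\log n)$ bound of [14, Theorem 3]. The embedding invoked there controls stretch only in expectation. Also, $\{0,1,10\}$ with $k=2$ has $\alpha^\star=10/9$, whereas [14, Theorem 1] would give $\alpha^\star\ge10$.

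## 4 Tradeoff Theory

From now on $\alpha=\lambda\alpha^\star$ with $\lambda\ge1$, and $w$ is the ultrametric of Lemma 1. Every ultrametric with $d\le u\le\lambda w$ is $\alpha$-fair.

### 4.1 A Threshold for the Cost

We first show that a little more than twice the minimal slack makes the price bounded.

**Theorem 2 (Bounded Price).** *If $\lambda>2$, the price of slack $\alpha$ is at most $\sqrt5\,\lambda/(\lambda-2)$.*

*Proof.* Put $K=2\lambda/(\lambda-2)$ and fix $z\in V$. For $t\ge0$, take the classes of the equivalence relation $\lambda w(x,y)\le t$, and merge all classes that meet $B(z,t/K)$. Each class has diameter at most $t/\lambda$, so the merged set has diameter at most $2t/K+2t/\lambda=t$.

These partitions become coarser as $t$ grows. Let $u_z(x,y)$ be the first $t$ at which $x$ and $y$ share a part. Then $u_z$ is an ultrametric with
$$d\le u_z\le\lambda w,\qquad u_z(x,y)\le K\max\{d(x,z),d(y,z)\}.$$

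Now choose $x,y,z$ independently and uniformly, and let $s_1\ge s_2\ge s_3$ be their three distances. By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E\big[d(x,y)\max\{d(x,z),d(y,z)\}\big]=\tfrac13\mathbb E[s_1(2s_2+s_3)]\le\tfrac{\sqrt5}{6}\mathbb E[s_1^2+s_2^2+s_3^2]=\tfrac{\sqrt5}{2}\mathbb E[d(x,y)^2].$$
Thus some $z$ has $C(u_z)\le\frac{\sqrt5}{2}K\sum_{\{x,y\}} d(x,y)^2$. Every dominating ultrametric costs at least $\sum_{\{x,y\}} d(x,y)^2$. ∎

**Proposition 1 (Sharpness of the Threshold).** *Fix $k\ge2$, or let $k=n-1$. The supremum of the price over finite subsets of $\mathbb R$ is infinite if $\lambda\le2$, and is at least $\lambda/(\lambda-2)$ if $\lambda>2$.*

*Proof sketch.* Take two large groups, each with a sparse tail pointing away from the other. Merging the groups drags in both tails, which raises the merge height. Appendix B gives the proof. ∎

### 4.2 Average Distortion

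Average distortion is more sensitive than the cost to the separation of close pairs, and controlling it takes more slack.

**Theorem 3 (Fairness with Small Average Distortion).** *Every instance has an $\alpha$-fair ultrametric $u$ with the following properties.*

1. *For every $0<D\le\lambda$, at most an $(80/D)^2$ fraction of the pairs has stretch above $D$.*
2. *If $k\ge\min\{n-1,120n/\lambda\}$, then every pair has stretch at most $\alpha$, and for all $1\le q<2$,*
$$\operatorname{dist}_q(u)^q\le\frac{2\cdot80^q}{2-q}+6400\,\frac{\alpha^q}{\lambda^2}.$$
*In particular, the average distortion is at most $160+6400(\alpha^\star)^2/\alpha$.*

*Proof.* If $\lambda<4$, then $u=w$ satisfies both claims. Assume $\lambda\ge4$. Starting with $V$, we recursively split each set $X$ of size $m\ge2$ in two, and give the separated pairs height $\Delta=\operatorname{diam}X$. This produces a dominating ultrametric.

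*The cut.* Two points at distance $\Delta$ have disjoint open balls of radius $\Delta/2$. Hence some $p\in X$ has at most $m/2$ points of $X$ at distance less than $\Delta/2$.

Call the classes of the relation $w(x,y)<\Delta/\lambda$ on $X$ *blocks*. Let $f(x)$ be the distance from $p$ to the block of $x$, divided by $\Delta$. Blocks have diameter less than $\Delta/\lambda$, so
$$f(x)\le\frac{d(p,x)}\Delta<f(x)+\frac1\lambda,\qquad |f(x)-f(y)|<\frac{d(x,y)}\Delta+\frac1\lambda. \tag{1}$$

Let $\nu$ be the probability measure on $\mathbb R$ with distribution function
$$F(t)=\sqrt{|\{x\in X:f(x)\le t\}|/m}.$$
We claim that some $\rho\in[0,1/4]$ satisfies
$$\nu[\rho-s,\rho+s]\le20s\qquad\text{for all }s>0. \tag{2}$$
We use the covering argument from the Hardy–Littlewood maximal inequality. If the claim fails, every point of $[0,1/4]$ lies in an open interval $J$ with $\nu(J)>10|J|$. A minimal finite subcover covers each real number at most twice. This gives $1/4\le\sum|J|<2/10$, a contradiction.

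Split $X$ into $S=\{x:f(x)\le\rho\}$ and its complement. We have $p\in S$, and $|S|\le m/2$ by (1). Separated points lie in different blocks, so their height is $\Delta\le\lambda w(x,y)$. Thus $u$ is $\alpha$-fair.

*Property 1.* Put $s=2/D$. Suppose that $x\in S$ and $y\in X\setminus S$ have stretch above $D$. By (1), $f(x)\in(\rho-s,\rho]$ and $f(y)\in(\rho,\rho+s]$. Let $\delta_-$ and $\delta_+$ be the $\nu$-measures of these two intervals, and let $\sigma=F(\rho)$.

The number of choices for $x$ is
$$m\big(\sigma^2-(\sigma-\delta_-)^2\big)\le m\min\{\sigma^2,2\sigma\delta_-\},$$
and the number of choices for $y$ is $m(2\sigma\delta_++\delta_+^2)$. By (2), the number of such pairs is at most
$$m^2\sigma^2(4\delta_-\delta_++\delta_+^2)\le2m|S|(20s)^2\le(80/D)^2\,|S|\,|X\setminus S|.$$
The products $|S|\,|X\setminus S|$ sum to $\binom n2$ over the recursion, which proves Property 1.

*Property 2.* Suppose that $x,y$ have stretch above $\lambda$. Put $r=d(x,y)$ and $Q=B(x,r)$. Let $X$ be the smallest set of the recursion that contains $Q$. It contains $x$ and $y$, so its diameter satisfies $\Delta\ge u(x,y)>\lambda r$.

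The cut of $X$ splits $Q$. By (1), all values of $f$ on $Q$ therefore lie within $s=3/\lambda$ of $\rho$. Since $F\le1$, inequality (2) gives
$$|Q|\le2m\,\nu[\rho-s,\rho+s]\le120n/\lambda .$$
The assumption on $k$ now implies $y\in N_k(x)$. Hence every pair has stretch at most $\max\{\lambda,\alpha\}=\alpha$. Property 1 then gives
$$\operatorname{dist}_q(u)^q\le\int_0^\alpha qD^{q-1}\Big(\min\{1,(80/D)^2\}+(80/\lambda)^2\Big)\,dD\le\frac{2\cdot80^q}{2-q}+6400\frac{\alpha^q}{\lambda^2}.\qquad∎$$

The construction takes polynomially many arithmetic operations and square roots. Indeed, (2) fails exactly when $20\max\{t'-\rho,\rho-t\}<\nu[t,t']$ for some values $t\le t'$ of $f$, so the bad choices of $\rho$ form $O(m^2)$ explicit intervals.

Both bounds in Theorem 3, and also its condition on $k$, are optimal up to constants.

**Proposition 2 (Tightness).** *Let $a\ge3$ be an integer, let $\lambda\ge1$, and put $\alpha=\lambda a$.*

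1. *Let $1\le q<2$. For all large $n$ there is an $n$-point subset of $\mathbb R$ such that, for every $k\ge2$, we have $\alpha^\star=a$ and every $\alpha$-fair $u$ has $\operatorname{dist}_q(u)^q\ge c_q\alpha^q/\lambda^2$. Here $c_q>0$ depends only on $q$.*
2. *Let $2\le k\le n/(16\lambda)$ and $\alpha\le n/16$. For every $D$ there is an $n$-point subset of $\mathbb R$ with $\alpha^\star=a$ on which every $\alpha$-fair $u$ stretches at least a $1/(32\lambda^2)$ fraction of the pairs by more than $D$.*

*Proof sketch.* We arrange that only about $\lambda$ positions are available for the top cut, and we place a dense group on each side of each position. Appendix C gives the proof. ∎

For $k=n-1$, the slack needed to guarantee constant $\ell_q$-distortion is therefore $\Theta_q\big((\alpha^\star)^{2/(2-q)}\big)$. For average distortion it is $\Theta((\alpha^\star)^2)$.

### 4.3 Random Fair Dendrograms

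We now draw the dendrogram at random while requiring every outcome to be fair. Define
$$\Phi=\min\left\{\alpha^\star,\ \log n+\alpha^\star\frac{\log(n/\alpha)}{\log(n/\alpha^\star)}\right\}.$$

**Theorem 4 (Expected Stretch).** *If $\alpha^\star\le\alpha\le n/32$, there is a distribution on $\alpha$-fair ultrametrics under which every edge of $G_k$ has expected stretch $O(\Phi)$.*

*Proof.* The ultrametric $w$ achieves $\alpha^\star$. Note that $\log(n/\alpha^\star)=\log(n/\alpha)+\log\lambda$. If $\lambda\le(n/\alpha)^2$, then $\Phi\ge\alpha^\star/3$, and $w$ suffices.

Otherwise $\lambda\ge2^{10}$ and $\log\lambda\ge\frac23\log(n/\alpha^\star)$. For this case, Section 5 constructs a distribution with expected stretch
$$O\left(\log n+\alpha^\star\frac{\log(n/\alpha)}{\log\lambda}\right). \tag{3}$$
Take the better of this distribution and $w$. ∎

**Proposition 3 (Matching Lower Bound).** *Let $a\ge3$ be an integer and let $a\le\alpha\le n/32$. There is an $n$-point subset of $\mathbb R$ such that, for every $k\ge2$, we have $\alpha^\star=a$ and every distribution on $\alpha$-fair ultrametrics gives some edge of $G_k$ expected stretch $\Omega(\Phi)$.*

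*Proof sketch.* In a Cantor-like set, fairness confines all high cuts to gaps of small total length. Appendix D gives the proof. ∎

For fixed $\varepsilon>0$ and $\alpha\le n^{1-\varepsilon}$, randomization thus gains only a constant factor over $w$ in the worst case. For example, when $\alpha^\star=\sqrt n$, the best guarantee at slack $n/32$ is still $\Theta(\sqrt n/\log n)$. At slack $32n$ it is $O(\log n)$ [10, 15].

## 5 Fairness Constrained Random Partitioning (FCRP)

This section proves (3), assuming $\lambda\ge2^{10}$ and $\alpha\le n/32$.

At each scale $\Delta$, a power of two, we must not cut an edge of length at most $\theta=2\Delta/\alpha$. Give these edges of $G_k$ *reduced length* zero, and let the other edges keep their lengths. Let $d_\Delta$ be the resulting shortest-path distance, which may be infinite.

When $\alpha$ is much smaller than $n$, this contraction can remove most of the length of a path. The next lemma bounds what remains.

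**Lemma 5 (Crossing an Annulus).** *If $x\in B(z,R)$ and $y\notin B(z,2R)$, then*
$$\text{(a)}\quad d_\Delta(x,y)\ge R-\theta\,|B(z,2R)|,\qquad\text{(b)}\quad d_\Delta(x,y)\ge\min\left\{\frac R2,\ \frac R{4\alpha^\star}\ln\frac R{4\alpha^\star\theta}\right\}.$$

*Proof.* Take a simple path from $x$ to $y$ and stop it at its first point outside $B(z,2R)$. Its ends are more than $R$ apart, and it has at most $|B(z,2R)|$ edges. Each edge loses at most $\theta$, which proves (a).

For (b), we may assume that $\theta<R/(4\alpha^\star)$ and that the path has reduced length at most $R/2$. For $t\ge\theta$, let $c(t)$ count its edges longer than $t$. These have total length at most $R/2$. Deleting them leaves $c(t)+1$ subpaths, and by Lemma 1 the ends of each subpath are within distance $\alpha^\star t$. Hence $R\le R/2+(c(t)+1)\alpha^\star t$.

For $t\le R/(4\alpha^\star)$ this gives $c(t)\ge R/(4\alpha^\star t)$. The reduced length is at least $\int_\theta^{R/(4\alpha^\star)}c(t)\,dt$, which proves (b). ∎

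Relying on (b) everywhere would cost a factor $\log n$ in place of $\log(n/\alpha)$ in the second term of (3). We therefore use (b) only at $O(n/\alpha)$ centers that cover the dense regions, and we use (a) elsewhere.

Put $m=\lceil\alpha/128\rceil$, and let $r(x)$ be the least radius with $|B(x,r(x))|\ge m$. Scan the points in order of increasing $r(x)$, and keep $x$ if its ball $B(x,r(x))$ is disjoint from those of the points already kept. The resulting density net $T$ [7] satisfies
$$1\le|T|\le128n/\alpha,\qquad d(x,T)\le2r(x)\quad\text{for all }x.$$

Let $\kappa=1+\alpha^\star/\ln\lambda$. At scale $\Delta$ there are two kinds of centers.

- A *primary* center is a point $z\in T$. It has $R_z=\Delta/4$ and $\mu_z=\Delta/(32\kappa)$.
- A *secondary* center is a point $z$ with $d(z,T)>\Delta/8$. It has $R_z=\Delta/32$ and $\mu_z=\Delta/64$.

For each center define
$$f_z(x)=\min\{1,\ d_\Delta(x,B(z,R_z))/\mu_z\}.$$

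**Algorithm 1: FCRP**

> **Input:** $(V,d)$, $k$, $\alpha$. **Output:** an $\alpha$-fair ultrametric $u$.
>
> 1. Compute $\alpha^\star$ and $T$.
> 2. For each scale $\Delta$:
>    - Draw $\rho$ uniformly from $(0,1)$.
>    - Independently, list the primary centers in uniformly random order, followed by the secondary centers in uniformly random order.
>    - Assign each $x$ to the first center $z$ with $f_z(x)<\rho$. Call the resulting partition $P_\Delta$.
> 3. For $x\ne y$, set $u(x,y)=2\Delta$, where $\Delta$ is the largest scale at which $P_\Delta$ separates $x$ and $y$.

**Correctness.** Clearly $f_z=0$ on $B(z,R_z)$. We check that $f_z=1$ outside $B(z,2R_z)$. For a primary center this follows from Lemma 5(b), since $R_z/(4\alpha^\star\theta)=\lambda/32\ge\sqrt\lambda$. A secondary center has $r(z)>\Delta/16$, so $|B(z,2R_z)|\le m-1<\alpha/128$, and the claim follows from Lemma 5(a).

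Every point is assigned, because it is either within $\Delta/4$ of $T$ or is itself a secondary center. Each part of $P_\Delta$ lies in a ball $B(z,2R_z)$, so it has diameter at most $\Delta$. Thus $P_\Delta$ consists of singletons when $\Delta$ is below the minimum distance. Also $P_\Delta=\{V\}$ when $\Delta\ge4\operatorname{diam}V$. Hence $u$ is well defined.

A partition that separates $x$ from $y$ separates any third point from at least one of them, so $u$ is an ultrametric. If $u(x,y)=2\Delta$, then $x$ and $y$ share a part of $P_{2\Delta}$, so $u$ is dominating. Finally, every $f_z$ takes equal values at the ends of an edge of length at most $\theta$. An edge separated at scale $\Delta$ therefore has $2\Delta<\alpha d(x,y)$, and $u$ is $\alpha$-fair.

**Expected stretch.** Fix an edge $xy$ of length $\delta$. We have
$$\mathbb E\,u(x,y)\le\sum_\Delta2\Delta\,\Pr[P_\Delta\text{ separates }x,y].$$
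Scales below $64\delta$ contribute at most $256\delta$, so let $\Delta\ge64\delta$. Say that $z$ *cuts* the edge if it is the first center with $\min\{f_z(x),f_z(y)\}<\rho$ and it has $\max\{f_z(x),f_z(y)\}\ge\rho$. The edge is separated only if some center cuts it.

Sort the centers of one kind by $\min\{f_z(x),f_z(y)\}$, placing first those for which both values are zero. For the $j$-th center to cut, $\rho$ must lie between its two values, and it must precede the previous $j-1$ centers in the random order. Since $|f_z(x)-f_z(y)|\le\delta/\mu_z$, this has probability at most $\delta/(j\mu_z)$. For a set $S$, write $H(S)=\sum_{j=1}^{|S|}1/j$.

A primary center in $B(x,\Delta/8)$ has both values zero, and one outside $B(x,\Delta)$ has both values one. So the probability of a primary cut is at most
$$\frac{32\kappa\delta}\Delta\Big(H\big(T\cap B(x,\Delta)\big)-H\big(T\cap B(x,\Delta/8)\big)\Big).$$

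A secondary center can cut only if $d(x,T)>\Delta/4$. In that case every point of $B(x,\Delta/64)$ is a secondary center with both values zero. Secondary centers outside $B(x,\Delta/8)$ have both values one. So the probability of a secondary cut is at most
$$\frac{64\delta}\Delta\Big(H\big(B(x,\Delta/8)\big)-H\big(B(x,\Delta/64)\big)\Big).$$

After multiplication by $2\Delta$, both bounds telescope over the scales, with each term $1/j$ appearing at most three times. Therefore
$$\mathbb E\,u(x,y)/\delta\le256+192\kappa H(T)+384H(V).$$
Since $H(T)=O(\log(n/\alpha))$, this proves (3). ∎

**Runtime of FCRP.** Each scale takes $O(n^3)$ operations, and the number of nontrivial scales is logarithmic in the aspect ratio of $V$.

## 6 Conclusion and Future Work

The slack that makes individual fairness affordable depends on how quality is measured. It is just above $2\alpha^\star$ for the height weighted cost, of order $(\alpha^\star)^2$ for average distortion with large neighborhoods, and as large as order $n$ for expected stretch.

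These are worst-case results, and we report no experiments. It remains open to find the exact constant in Theorem 2, to settle the lower bounds for $k=1$, and to determine the price on typical data.

## Appendix A. Instances on the Line

Throughout the appendices, $k\ge2$ and $a\ge3$ is an integer. A *step* of a finite set $V\subset\mathbb R$ is a pair of consecutive points. Let $g(x,y)$ be the length of the longest step between $x$ and $y$. Any path from $x$ to $y$ passes over that step, so $b\ge g$.

**Segments.** A *clump* is a set $Z=\{0=z_1<\dots<z_N\}\subset[0,1/6]$ with $z_{i+1}\ge3z_i$. A clump can have any size $N\ge1$ and arbitrarily small width. A *segment* is a translate of
$$Z\ \cup\ \{\tfrac12,\tfrac32,\dots,a-\tfrac12\}\ \cup\ (a-Z'),$$
where $Z$ and $Z'$ are clumps. In our instances, no other point lies between the ends of a segment. We use three facts.

**(S1)** *Every step of a segment is an edge of $G_k$. Hence $\alpha^\star\ge a$, and an $\alpha$-fair $u$ is at most $\alpha$ within a segment.*

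Each nonzero point of $Z\cup\{1/2\}$ has its predecessor as its unique nearest neighbor, and the other end is symmetric. Each unit step has an endpoint lying between two unit steps, and the two adjacent points are that endpoint's nearest neighbors. Thus $b\le1$ within a segment. Its ends are at distance $a$, and Lemma 1 gives both conclusions.

**(S2)** *Within a segment, $d\le ag$.*

This is clear if $g(x,y)=1$. Otherwise, by symmetry, $x<y$ both lie in $Z\cup\{1/2\}$. The step ending at $y$ then has length at least $2y/3$.

**(S3)** *Suppose that $V$ has diameter $\Delta>\alpha$ and that both extreme points of $V$ lie in segments. For every $\alpha$-fair $u$, there are two consecutive segments such that $u\ge\Delta$ on all pairs between them.*

Otherwise (S1) and the ultrametric inequality give $u<\Delta$ for the extreme points, contradicting dominance.

**Chains.** Put $\gamma=2a/(a-2)>2$. A *chain of level $0$* is a segment. A *chain of level $i$* consists of two chains of level $i-1$ and one point between them, at distance $\gamma^i$ from each. The two new steps form a *bridge of level $i$*. All clumps may be chosen independently.

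Since $a\gamma^i=2a\gamma^{i-1}+2\gamma^i$, a chain of level $i$ has diameter $a\gamma^i$. The middle point of a bridge has the two adjacent points as its nearest neighbors, so every step of a chain is an edge of $G_k$.

If the longest step between $x$ and $y$ belongs to a bridge of level $i$, then both points lie in one subchain of level $i$. Hence $d(x,y)\le ag(x,y)$. Together with (S1) and (S2), this shows that every chain has $\alpha^\star=a$.

## Appendix B. Proof of Proposition 1

Put $\tau=a/(a-1)$ and $y_i=a\tau^i$ for $0\le i\le J$. Let $W$ consist of a segment on $[0,a]$, with $|Z|=N$ and $|Z'|=1$, together with $y_1,\dots,y_J$. For $i\ge1$, the step ending at $y_i$ has length $y_i/a>1$. These lengths increase, so each such step is an edge of $G_k$.

Put $h=2y_J/(a-1)$ and
$$V=(h/2+W)\cup(-h/2-W).$$
This set has diameter $ah$ and a central step of length $h$. Thus $d\le ag$ for all pairs, and $\alpha^\star=a$.

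Let $u$ be $\lambda a$-fair, and let $p^-$ and $p^+$ lie in the left and right central clumps. By Lemma 1, $u(p^\pm,\pm(h/2+y_i))\le\lambda y_i$. Dominance gives
$$h+2y_i\le\max\{u(p^-,p^+),\lambda y_i\}.$$
Hence $u(p^-,p^+)\ge h+2y_i$ whenever $(\lambda-2)y_i<h$.

If $\lambda\le2$, take $i=J$ to get $u(p^-,p^+)\ge Ah$ with $A=a$.

If $\lambda>2$, take $a$ so large that $(\lambda-2)(a-1)\ge2$, and then $J$ so large that $(\lambda-2)y_0<h$. The condition holds at $i=0$ and fails at $i=J$. The last index at which it holds has $y_i\ge h/(\tau(\lambda-2))$. Thus $u(p^-,p^+)\ge Ah$ with $A=1+2/(\tau(\lambda-2))$.

In both cases $C(u)\ge AN^2h^2$.

Without fairness, form each central clump at height $1$, join the two at height $h+1$, and join everything at height $ah$. This ultrametric is dominating and costs at most $N^2((h+1)^2+1)+O_{a,J}(N)$. Letting $N\to\infty$ and then $J\to\infty$ shows that the supremum of the price is at least $A$. Finally let $a\to\infty$. ∎

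## Appendix C. Proof of Proposition 2

**Part 1.** Choose the integer $L\ge1$ with $\lambda<2^L\le2\lambda$, and take a chain of level $L$. Its diameter is $\Delta=a\gamma^L>\alpha$. For $0\le j<L$ it has $2^j$ bridges of level $L-j$. Give each of the two clumps next to such a bridge $\lceil N2^{-jq/2}\rceil$ points.

Since $q<2$, the number of points required is at most $C_qN\lambda^{1-q/2}+O(a\lambda)$ for a constant $C_q$. For large $n$ we may take $N=n/(2C_q\lambda^{1-q/2})$ and put the remaining points in the leftmost clump.

Let $u$ be $\alpha$-fair. By (S3), the segments on the two sides of some bridge, say of level $L-j$, are separated at height at least $\Delta$. Points in their facing clumps are within distance $2\gamma^{L-j}+1/3\le3\gamma^{L-j}$. So at least $N^22^{-jq}$ pairs have stretch at least $a2^j/3$. Therefore
$$\operatorname{dist}_q(u)^q\ge\frac{2N^2}{n^2}\Big(\frac a3\Big)^q=c_q\,a^q\lambda^{q-2}=c_q\frac{\alpha^q}{\lambda^2}.$$

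**Part 2.** Place $M=\lfloor\lambda\rfloor+1\le2\lambda$ segments in a row, with gaps of length $\delta$. Give every clump width less than $\delta$ and at least $N=\lceil n/(4M)\rceil$ points. The hypotheses give $Mk\le n/8$ and $Ma\le n/8$. Hence $N>k$ and $M(2N+a)\le n$, so we can use exactly $n$ points.

Let $x$ and $y$ lie in different segments. The clump of $x$'s segment that faces $y$ contains $k$ points other than $x$ that are strictly closer to $x$ than $y$ is. So no edge of $G_k$ joins two segments, and $\alpha^\star=a$ by (S1) and (S2).

The diameter exceeds $Ma>\alpha$. By (S3), every $\alpha$-fair $u$ separates two facing clumps at height more than $1$, although their points are within distance $3\delta$. For small $\delta$, all these pairs have stretch above $D$. They form a fraction at least $2N^2/n^2\ge1/(32\lambda^2)$ of all pairs. ∎

## Appendix D. Proof of Proposition 3

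Let $L_0$ be the largest integer with $2^{L_0}(a+3)\le n$, and put $L=\min\{L_0,\lfloor a/4\rfloor\}$. A chain of level $L$ with one-point clumps has $2^L(a+3)-1$ points. Enlarge one clump to obtain exactly $n$. The diameter is $\Delta=a\gamma^L\ge a2^L$, and the bridges have total length
$$\Gamma=\Delta-a2^L=\Delta\big(1-(1-2/a)^L\big)\le2L\Delta/a\le\Delta/2.$$

Let $u$ be $\alpha$-fair. For $t\ge1$, let $c(t)$ count the steps on which $u>t$. Their total length is at most $\Gamma+c(t)$. Deleting them leaves $c(t)+1$ runs of consecutive points, each of diameter at most $t$ by dominance. Hence $\Delta/2\le(2c(t)+1)t$, and
$$c(t)\ge\frac\Delta{8t}\qquad\text{for }1\le t\le\Delta/4. \tag{4}$$

Integrating (4), the sum of $u$ over all steps is at least $\frac\Delta8\ln\frac\Delta4$. The steps are edges of $G_k$ and have total length $\Delta$. Under any distribution on $\alpha$-fair ultrametrics, some step therefore has expected stretch at least
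$$\max\{1,\tfrac18\ln(\Delta/4)\}. \tag{5}$$
If $L=\lfloor a/4\rfloor$, this is $\Omega(a)$, and we are done because $\Phi\le a$.

Otherwise $L=L_0\ge1$. Maximality of $L_0$ gives $\Delta>n/4$, so (5) is $\Omega(\log n)$. For $t\ge\alpha$, fact (S1) shows that every step counted by $c(t)$ belongs to a bridge. By (4), the sum of $u$ over the bridge steps is at least
$$\int_\alpha^{\Delta/4}\frac\Delta{8t}\,dt\ge\frac\Delta8\ln\frac n{16\alpha}\ge\frac\Delta{40}\ln\frac n\alpha,$$
where the last inequality uses $n/\alpha\ge32$. Dividing by $\Gamma\le2L\Delta/a$ and using $L\le\log_2(n/a)$, we find a bridge step with expected stretch at least
$$\frac a{80}\cdot\frac{\ln(n/\alpha)}{\log_2(n/a)}.$$
The larger of this bound and (5) is $\Omega(\Phi)$. ∎
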